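# A short proof of the covering theorem for Glivenko–Cantelli classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a class of measurable functions bounded by 1. We give a short, self-contained proof that for every probability measure $\mu$, every $1\le p<\infty$ and every $0<\varepsilon\le2$, a subset of $F$ which is $\varepsilon$-separated in $L_p(\mu)$ has at most
$$(64/\varepsilon)^{p(2p+1)\,\mathrm{fat}_{\varepsilon/4}(F)}$$
elements. This gives Mendelson's covering theorem at its original scale $\varepsilon/4$, with the single logarithm obtained later by Mendelson and Vershynin. The proof uses no extraction of coordinates, no discretization and no concentration inequality. As an application, we recover the phase transition in the Gaussian averages of uniformly bounded classes whose fat shattering dimension is polynomial in $1/\varepsilon$.

## 1 Introduction

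A uniformly bounded class of functions is a uniform Glivenko–Cantelli class exactly when its fat shattering dimension is finite at every scale, subject to the usual measurability conditions [2]. To turn this characterization into a rate of convergence, one bounds the number of well separated functions in the class by its fat shattering dimension. The bound is most useful when it does not depend on the size of the sample.

The central result of Mendelson's article [7] is a bound of this kind. His covering theorem (theorem 3.2 there) states that if the members of $F$ are bounded by 1 and $1\le p<\infty$, then for every empirical measure $\mu_n$ the packing numbers satisfy
$$\log D\big(\varepsilon,F,L_p(\mu_n)\big)\le c_p\,\mathrm{fat}_{\varepsilon/4}(F)\,\log^2\Big(\frac{2\,\mathrm{fat}_{\varepsilon/4}(F)}{\varepsilon}\Big).\tag{1.1}$$
Here the argument of the last logarithm should be read as at least 2 (see remark 3.4). The upper estimates on random averages and on sample complexity in [7] are derived from (1.1). Its proof combines a random extraction of coordinates, due to Pajor [9], with the $L_\infty$ estimate of Alon, Ben-David, Cesa-Bianchi and Haussler [2].

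Mendelson and Vershynin [8] replaced the squared logarithm by $\log(2/\varepsilon)$ for $0<\varepsilon<1$, with the dimension taken at a scale $c_p\varepsilon$. Theirs is the simplest complete proof we know of a bound of this strength. Rudelson and Vershynin [10] then removed the logarithm under a regularity assumption on the dimension.

Recent work has concentrated on the best covering radius. With $d=\mathrm{fat}_\gamma(F)$, there are covers of radius $\gamma/2+\eta$ whose entropy is $O(d\log(1/\eta)\log^2n)$ in $L_\infty(\mu_n)$ [1] and $O(d\log^3(e/\eta))$ in $L_2(\mu_n)$ [3]. Both results rest on disambiguation theorems for partial concept classes. We do not pursue that radius here.

The aim of this article is to prove (1.1), and with it the estimate of [8], by a direct argument. The proofs in [2, 8] *count* the configurations shattered by a class. This requires a finite domain and a finite range, and the count depends on $n$, which must then be removed by extraction. We *measure* the shattered configurations instead, using $\mu$ itself. The resulting quantity is dimension free from the start. It is superadditive only up to an error, but the error is small on average, and for an $L_p$ norm this is enough.

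After fixing notation, we prove this approximate superadditivity (lemma 3.1) and deduce the covering theorem (theorem 3.2). Nothing beyond Fubini's theorem and the basic inequalities for $L_p$ norms is used. We then give two short applications, and conclude by comparing the argument with the earlier ones.

## 2 Preliminaries

Let $(\Omega,\Sigma)$ be a measurable space, and let $B(L_\infty(\Omega))$ be the set of measurable functions from $\Omega$ to $[-1,1]$. The class $F$ is always nonempty. An empirical measure is one of the form $\mu_n=n^{-1}\sum_{i=1}^n\delta_{\omega_i}$. Logarithms are natural, $x_+=\max\{x,0\}$, and $|A|$ is the cardinality of $A$. The letter $C$ stands for an absolute constant and $C_s$ for a constant depending only on $s$.

A set is *$\varepsilon$-separated* if all distances between its distinct elements exceed $\varepsilon$. The *packing number* $D(\varepsilon,F,L_p(\mu))$ is the supremum of the cardinalities of the $\varepsilon$-separated subsets of $F$. The closed $\varepsilon$-balls around a maximal separated set cover $F$, so a bound on packing numbers also bounds covering numbers.

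We use the normalization of [7].

**Definition 2.1** Let $\gamma>0$. A set $\{\omega_1,\dots,\omega_k\}\subset\Omega$ is *$\gamma$-shattered* by $F$ if there are levels $t_1,\dots,t_k\in\mathbb R$ such that for every $I\subset\{1,\dots,k\}$, some $f\in F$ satisfies
$$f(\omega_i)\ge t_i+\gamma/2\quad(i\in I),\qquad f(\omega_i)\le t_i-\gamma/2\quad(i\notin I).$$
The *fat shattering dimension* $\mathrm{fat}_\gamma(F)$ is the supremum of the cardinalities of such sets.

The rest of this section is needed only in section 3.2. With $(g_i)$ independent standard Gaussian variables, put
$$\ell(F/\mu_n)=n^{-1/2}\,\mathbb E\sup_{f\in F}\Big|\sum_{i=1}^ng_if(\omega_i)\Big|.$$
We use Dudley's entropy bound in the following form.

**Theorem 2.2** [4] *For every finite nonempty $G\subset B(L_\infty(\Omega))$ and every empirical measure $\mu_n$,*
$$\ell(G/\mu_n)\le1+C\int_0^2\log^{1/2}D\big(\varepsilon,G,L_2(\mu_n)\big)\,d\varepsilon.$$

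## 3 The covering theorem and its applications

Several ingredients of the proof have predecessors. Gluing two shattered configurations into a larger one goes back to Pajor [9] and, for real valued functions, to [2]. The probability that a random tuple is shattered was used by Hanneke [5] in active learning. Closest to our lemma is the work of Hanneke and Shaeiri [6], who use weighted shattering for binary classes and reprove Haussler's packing bound up to a factor of three in the exponent. Comparing a shattering count with a power of the cardinality, and estimating tails from a median, are ideas from [8]. Inequality (3.2) below is the one behind [10, lemma 3.3], with an error term added.

Fix a finite class $F\subset B(L_\infty(\Omega))$, a probability measure $\mu$, and numbers $\gamma,\lambda>0$. Let $d=\mathrm{fat}_\gamma(F)$.

A *cut* is a pair $z=(\omega,t)\in\Omega\times\mathbb R$. Its two *sides* in a set $A\subset F$ are
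$$A_z^+=\{f\in A: f(\omega)\ge t+\gamma/2\},\qquad A_z^-=\{f\in A:f(\omega)\le t-\gamma/2\}.$$
We say that $A$ *shatters* a sequence of cuts $(z_1,\dots,z_k)$ if, whichever side of each cut is chosen, some member of $A$ lies on all the chosen sides. In particular, $A$ shatters the empty sequence if and only if $A\neq\emptyset$.

Give the cuts the measure $d\nu=\lambda\,d\mu\,dt$. Give the sequences of length $k$ the product measure $\nu^k$, with mass 1 for the empty sequence. Let $V(A)$ be the total measure of the sequences shattered by $A$:
$$V(A)=\sum_{k\ge0}\nu^k\big\{(z_1,\dots,z_k)\text{ shattered by }A\big\}.$$
All the sets involved are measurable because $F$ is finite. Note that $V(\emptyset)=0$, and that $V(A)=1$ if $|A|=1$.

In a shattered sequence every level lies in $[-1,1]$. The points are also distinct: if $i\ne j$, $\omega_i=\omega_j$ and $t_i\le t_j$, then no function is on the lower side of $z_i$ and the upper side of $z_j$. The length of the sequence is therefore at most $d$, and for nonempty $A$,
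$$1\le V(A)\le\sum_{k=0}^d(2\lambda)^k\le(1+2\lambda)^d.\tag{3.1}$$

**Lemma 3.1** *For every nonempty $A\subset F$,*
$$\int\big(V(A_z^+)+V(A_z^-)-V(A)\big)_+\,d\nu(z)\le V(A).$$

**Proof:** A sequence shattered by either side of $z$ is shattered by $A$. By inclusion–exclusion, the integrand is at most the measure of the sequences $w$ shattered by both sides. These are exactly the $w$ for which $A$ shatters $(z,w)$. By Fubini's theorem, the integral is at most the measure of the nonempty sequences shattered by $A$, which is $V(A)-1$. ∎

**Theorem 3.2** *Let $F\subset B(L_\infty(\Omega))$. For every probability measure $\mu$, every $1\le p<\infty$ and every $0<\varepsilon\le2$,*
$$\log D\big(\varepsilon,F,L_p(\mu)\big)\le p(2p+1)\,\mathrm{fat}_{\varepsilon/4}(F)\,\log\frac{64}{\varepsilon}.$$

**Proof:** Passing to a subset does not increase the dimension, so we may assume that $F$ is finite and $\varepsilon$-separated, and bound $|F|$. Set
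$$\gamma=\varepsilon/4,\qquad r=2p+1,\qquad\lambda=rp\,2^{p-1}(8/\varepsilon)^p,$$
and choose a nonempty $A\subset F$ which minimizes $V(A)^r/|A|$.

It suffices to show that $|A|=1$. Indeed, the minimum is then 1, so by (3.1),
$$|F|\le V(F)^r\le\big(1+rp\,(16/\varepsilon)^p\big)^{rd}\le(64/\varepsilon)^{prd},$$
where the last step uses $1+p(2p+1)\le4^p$ for $p\ge1$.

*The two sides of a cut.* Let $P$ be the uniform probability measure on $A$. By minimality, $P(B)^{1/r}\le V(B)/V(A)$ for every $B\subset A$. Let $h(z)$ be the integrand of lemma 3.1 divided by $V(A)$, so that $\iint h\,d\mu\,dt\le1/\lambda$. If $B$ and $B'$ are the two sides of $z$ in $A$, in either order, then
$$P(B)^{1/r}+P(B')\le P(B)^{1/r}+P(B')^{1/r}\le1+h(z).$$
Since $x\mapsto x^r$ is increasing and $r$-Lipschitz on $[0,1]$, it follows that
$$P(B)\le\big(1-P(B')\big)^r+r\,h(z).\tag{3.2}$$

*The distance to the median.* Let $m(\omega)$ be the smallest median of $f(\omega)$ under $P$. It is an order statistic of finitely many measurable functions, and so is measurable. Put $Y(f,\omega)=f(\omega)-m(\omega)$, so that $|Y|\le2$.

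Fix $\omega$, a number $t\ge0$ and a sign $\sigma=\pm1$. The cut at $\omega$ with level $m(\omega)+\sigma(t+\gamma/2)$ has sides $\{\sigma Y\ge t+\gamma\}$ and $\{\sigma Y\le t\}$. Since $P\{\sigma Y>t\}\le1/2$ and $2^{1-r}=4^{-p}$, inequality (3.2) gives
$$P\{\sigma Y\ge t+\gamma\}\le4^{-p}\,P\{\sigma Y>t\}+r\,h\big(\omega,\,m(\omega)+\sigma(t+\gamma/2)\big).$$
Add these inequalities for the two signs, multiply by $pt^{p-1}$, and integrate over $t\in[0,2]$ and $\omega\in\Omega$. The levels for the two signs run over disjoint intervals. Hence, with norms taken in $L_p(P\times\mu)$,
$$\big\|(|Y|-\gamma)_+\big\|_p^p\le4^{-p}\|Y\|_p^p+\frac{rp\,2^{p-1}}{\lambda}=\Big(\frac{\|Y\|_p}4\Big)^p+\Big(\frac\varepsilon8\Big)^p.$$
Therefore
$$\|Y\|_p\le\gamma+\big\|(|Y|-\gamma)_+\big\|_p\le\frac\varepsilon4+\frac{\|Y\|_p}4+\frac\varepsilon8,$$
which means that $\|Y\|_p\le\varepsilon/2$.

*Separation.* Suppose that $|A|\ge2$, and let $(f,g)$ be a uniformly chosen pair of distinct members of $A$. Each of $f$ and $g$ has law $P$, so
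$$\varepsilon<\mathbb E\|f-g\|_{L_p(\mu)}\le2\,\mathbb E\|f-m\|_{L_p(\mu)}\le2\|Y\|_p\le\varepsilon.$$
This contradiction shows that $|A|=1$. ∎

Estimate (1.1) follows, for all probability measures and with an explicit constant.

**Corollary 3.3** *Let $F\subset B(L_\infty(\Omega))$, $1\le p<\infty$, $\varepsilon>0$ and $d=\mathrm{fat}_{\varepsilon/4}(F)$. For every probability measure $\mu$,*
$$\log D\big(\varepsilon,F,L_p(\mu)\big)\le9p(2p+1)\,d\,\log^2\max\{2,\,2d/\varepsilon\}.$$

**Proof:** If $\varepsilon\ge2$ or $d=0$, the packing number is 1. Otherwise put $L=\log\max\{2,2d/\varepsilon\}$. Then $\log(64/\varepsilon)\le5\log2+L\le6L\le9L^2$, and theorem 3.2 applies. ∎

**Remark 3.4** The maximum matters only when $d=1$ and $1<\varepsilon<2$, and there some such convention is necessary. The class consisting of the constants $1$ and $-1$ has packing number 2 throughout this range, while $\log^2(2/\varepsilon)\to0$ as $\varepsilon\to2$. In every other case corollary 3.3 gives (1.1) exactly as written.

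### 3.1 Removing the logarithm

In theorem 3.2 the scale does not depend on $p$, and the constant is polynomial in $p$. This makes it easy to iterate the theorem along increasing exponents. The idea of such an iteration, and the resulting estimate (3.3), come from Rudelson and Vershynin [10].

**Corollary 3.5** *Let $F\subset B(L_\infty(\Omega))$. For every probability measure $\mu$, every $1\le p<\infty$ and every $\varepsilon>0$,*
$$\log D\big(\varepsilon,F,L_p(\mu)\big)\le C\sum_{j\ge0}(p+j)^3\,\mathrm{fat}_{2^{j-3}\varepsilon}(F).$$
*In particular, if $K,s>0$ and $\mathrm{fat}_\varepsilon(F)\le K\varepsilon^{-s}$ for all $\varepsilon>0$, then*
$$\log D\big(\varepsilon,F,L_2(\mu)\big)\le C_sK\varepsilon^{-s}.\tag{3.3}$$

**Proof:** We may assume that $\mathrm{fat}_{\varepsilon/8}(F)<\infty$. Let $S\subset F$ be finite and $\varepsilon$-separated in $L_p(\mu)$. It is covered by at most $D(2\varepsilon,F,L_{p+1}(\mu))$ sets of the form
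$$S_g=\{f\in S:\|f-g\|_{p+1}\le2\varepsilon\},\qquad g\in S.$$
Let $M=2\cdot8^p\varepsilon$, and let $T$ denote truncation to $[-M,M]$. If $f\in S_g$ and $u=f-g$, then
$$\|u-Tu\|_p^p\le M^{-1}\|u\|_{p+1}^{p+1}\le(\varepsilon/4)^p.$$
Thus the functions $T(f-g)$, $f\in S_g$, are $\varepsilon/2$-separated in $L_p(\mu)$.

Suppose that they $\varepsilon/8$-shatter a set $\{\omega_i\}$ with levels $t_i$. Then all the numbers $t_i\pm\varepsilon/16$ lie in $[-M,M]$, so the same inequalities hold without truncation. Hence $F$ also $\varepsilon/8$-shatters that set, with levels $t_i+g(\omega_i)$.

Applying theorem 3.2 to the functions $T(f-g)/M$, with separation $\varepsilon/(2M)$, we obtain
$$\log|S_g|\le p(2p+1)\,\mathrm{fat}_{\varepsilon/8}(F)\,\log(256\cdot8^p).$$
Consequently,
$$\log D\big(\varepsilon,F,L_p(\mu)\big)\le\log D\big(2\varepsilon,F,L_{p+1}(\mu)\big)+Cp^3\,\mathrm{fat}_{\varepsilon/8}(F).$$
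Iterate until the separation is at least 2, where the packing number is 1. This proves the first claim. The second follows because $\sum_j(2+j)^32^{-js}<\infty$. ∎

### 3.2 $\ell$-norm estimates

We now recover the phase transition of [7, theorem 3.8].

**Corollary 3.6** *Let $F\subset B(L_\infty(\Omega))$, $K\ge1$ and $s>0$, and assume that $\mathrm{fat}_\varepsilon(F)\le K\varepsilon^{-s}$ for all $\varepsilon>0$. For every empirical measure $\mu_n$,*
$$\ell(F/\mu_n)\le C_sK^{1/2}\begin{cases}1&\text{if }s<2,\\ \log(en)&\text{if }s=2,\\ n^{1/2-1/s}&\text{if }s>2.\end{cases}$$

**Proof:** Let $\delta=n^{-1/\max\{2,s\}}$, and let $G$ be a maximal $\delta$-separated subset of $F$ in $L_2(\mu_n)$. By the Cauchy–Schwarz inequality, $\ell(F/\mu_n)\le\ell(G/\mu_n)+\delta n^{1/2}$. The packing number of $G$ at $\varepsilon$ is at most that of $F$ at $\max\{\varepsilon,\delta\}$. Theorem 2.2 and (3.3) therefore give
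$$\ell(F/\mu_n)\le1+\delta n^{1/2}+C_sK^{1/2}\int_0^2\max\{\varepsilon,\delta\}^{-s/2}\,d\varepsilon.$$
Evaluating the integral yields the three cases. ∎

**Remark 3.7** As observed in [7], the rate for $s>2$ is attained. If $\{\omega_1,\dots,\omega_n\}$ is $\varepsilon$-shattered, compare the two functions which realize the signs of $(g_i)$ and the opposite signs. This gives
$$\sup_{f\in F}\Big|\sum_ig_if(\omega_i)\Big|\ge\frac\varepsilon2\sum_i|g_i|.$$
So if $c>0$ and $\mathrm{fat}_\varepsilon(F)\ge c\,\varepsilon^{-s}$ for all small $\varepsilon$, then for every large $n$ some $\mu_n$ satisfies $\ell(F/\mu_n)\ge(2\pi)^{-1/2}c^{1/s}n^{1/2-1/s}$.

## 4 Conclusions

The proof in [8] has two parts. The first uses a small deviation lemma, a separating tree and a count of shattered configurations, and yields a bound which depends on $n$ for integer valued classes. The second reduces to a uniform measure on a finite set, extracts coordinates by Bernstein's inequality and discretizes the range. It ends by solving an inequality in which the cardinality of the class appears on both sides. The proof in [7] is divided in the same way, with its first part quoted from [2].

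The present proof has no second part. Of the first, the count becomes lemma 3.1, the tree is replaced by the choice of one minimizer, and the deviation lemma becomes a single integration of (3.2).

The saving comes from using all the cuts at once. A separating tree selects one cut at each node and needs exact superadditivity there, so every cut must carry weight 1, and the total weight grows with $n$. We need the loss of superadditivity to be small only on average with respect to $\mu$, and for that a total weight depending only on $p$ and $\varepsilon$ is enough.
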